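# Sampling bandlimited graph signals from one batch of filtered signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many nodes must be sampled to recover all $k$-bandlimited signals stably, when the graph is accessed only by filtering $L$ probe signals chosen in advance. With exact filters, known eigenvalues and unlimited computation, the worst-case answer is, up to absolute constants,
$$k+k^{1+2/L}\min\Big\{L,\ \frac{\log^2k}{L}\Big\}.$$
The lower bound holds for arbitrary probes, filters and selection rules, and uses dense weighted graphs. It shows that $k\log k$ samples are unavoidable with $O(\log k)$ probes, so the method of Puy, Tremblay, Gribonval and Vandergheynst is optimal for such a budget. With more probes the logarithm can be removed: $\Theta(\log^2k)$ probes are necessary and sufficient to select $O(k)$ nodes. The selection rule for this second regime guarantees the lower restricted isometry inequality. We do not claim that it is computationally efficient.

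## 1. Introduction

A signal on a graph with $n$ nodes is $k$-bandlimited if it is a combination of the first $k$ Laplacian eigenvectors. When these eigenvectors are known, $O(k)$ weighted nodes suffice for stable recovery [5]. On a large graph, however, one would like to choose the nodes without computing the eigenvectors.

Puy, Tremblay, Gribonval and Vandergheynst [1] gave a way to do so. They low-pass filter $O(\log n)$ Gaussian signals, turn the energy of the outputs into a sampling distribution, and draw $O(k\log k)$ independent nodes. The same principle is used to estimate effective resistances [2] and leverage scores [3]. Li, Miller and Peng [4] observed that one can use fewer Gaussian vectors at the price of more samples. In our notation, their argument gives $k^{1+O(1/L)}\log k$ samples from $L$ vectors when $n$ is polynomial in $k$.

These methods keep one number per node, although the filtered signals also carry information about correlations between nodes. Several eigendecomposition-free methods use such correlations to avoid redundant samples [9, 10, 11]. One may therefore suspect that the filtered signals of [1] already determine a sampling set of size $O(k)$. The known linear-size constructions [5, 6, 7, 8] do not settle this, since they consult the matrix again as the selection progresses.

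### 1.1. Main contributions

For $k\ge2$ and $L\ge1$, define
$$m^*(k,L):=k+k^{1+2/L}\min\{L,\ (\log k)^2/L\}.$$
We prove that $m^*$ is the optimal worst-case number of samples for methods that filter one batch of $L$ probes. There are three regimes.

| Number of probes | Optimal order of the number of samples |
|---|---|
| $1\le L\le\log k$ | $L\,k^{1+2/L}$ |
| $\log k\le L\le\log^2k$ | $k\log^2k/L$ |
| $L\ge\log^2k$ | $k$ |

First, we prove the lower bound (Theorem 2.2). Coupon collecting is a familiar obstruction to independent sampling. We construct graphs on which it obstructs every use of the filtered signals.

Second, we show that the estimator of [1], with ideal filters, attains the bound for every $L=O(\log k)$ and every $n$ (Theorem 3.1). Compared with [4], this identifies the exponent and replaces the factor $\log k$ by $L$.

Finally, we attain the bound for larger $L$ (Theorem 3.4). This needs two results of separate interest: a lower-tail matrix inequality that needs no logarithmic oversampling in the absence of localised signals (Theorem 3.2), and an extension of linear-size spectral sparsification to a non-quadratic function (Theorem 3.3).

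Lower bounds on matrix–vector queries are known for tasks such as eigenvalue estimation [12] and linear systems [13]. We are not aware of a published one for the present problem.

### 1.2. Notations and definitions

Graphs are connected, undirected and weighted. The combinatorial Laplacian $\mathsf L$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$, with $\lambda_k<\lambda_{k+1}$. The matrix $\mathsf U_k$ contains the first $k$ orthonormal eigenvectors. Its rows are $a_1,\dots,a_n\in\mathbb R^k$, and $\ell_i:=\|a_i\|^2$, so that $\sum_i\ell_i=k$.

We write $\|\cdot\|$ for Euclidean and spectral norms, $\preceq$ for the semidefinite order, $P_V$ for the orthogonal projector onto $V$, and $[N]=\{1,\dots,N\}$. A standard Gaussian vector or matrix has independent $N(0,1)$ entries. For weights $\mu\in\mathbb R^N$, we set $\mu(f)=\sum_i\mu_if_i$ and call $\mu(B)=\sum_{i\in B}\mu_i$ the mass of $B$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

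### 1.3. Outline

Section 2 defines the model and states the lower bound. Section 3 presents the matching samplers. Section 4 concludes. The proofs are in the appendices.

## 2. A lower bound on the number of samples

### 2.1. The sampling procedures

**Definition 2.1 (One-batch sampler).** A one-batch sampler is given $n$, $k$ and the eigenvalues of $\mathsf L$. It chooses probes $r^1,\dots,r^L\in\mathbb R^n$, possibly at random. It then receives $h(\mathsf L)r^l$ for every $l$ and every filter $h:\mathbb R\to\mathbb R$. From these data it selects nodes $\omega_1,\dots,\omega_m$, with repetitions allowed, by any randomised measurable rule.

Algorithm 1 of [1], followed by independent draws, is such a sampler. Its search for $\lambda_k$ changes the filter but keeps the probes. Block Krylov methods of any depth with $L$ starting vectors are also covered.

### 2.2. Every one-batch sampler needs order $m^*$ samples

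**Theorem 2.2 (Lower bound).** *There are absolute constants $c,C>0$ such that the following holds for $k\ge2$, $L\ge1$ and $m\le c\,m^*(k,L)$.*

*(i) There is $n\le k^C$ with the following property. For every one-batch sampler with independent standard Gaussian probes, there is a graph on $n$ nodes on which, with probability at least $0.9$, a nonzero $k$-bandlimited signal vanishes at all selected nodes.*

*(ii) For every $\gamma>0$ there is $n$ with the following property. For every one-batch sampler, there is a graph on $n$ nodes on which, with probability at least $0.9$, a nonzero $k$-bandlimited signal $x$ satisfies*
$$\sum_{j=1}^m x_{\omega_j}^2\le\frac\gamma n\,\|x\|^2 .$$

*Proof.* See Appendix A. ∎

Let us comment on this theorem.

- For $L=O(\log k)$, the bound is at least of order $k\log k$. Since $n\le k^C$ in (i), this covers the $O(\log n)$ Gaussian probes of [1]. With fewer samples, no decoder recovers all bandlimited signals, even without noise.
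- Stable sampling asks for $\sum_jx_{\omega_j}^2\ge c(m/n)\|x\|^2$. Part (ii) excludes this even if $c$ is replaced by an arbitrary positive function of $k$, $L$ and $m$.
- The hard graphs are complete, with weights within a factor $3$ of each other, and their gap $\lambda_{k+1}-\lambda_k$ is small. The theorem does not cover methods that read the edges or choose new probes after seeing earlier outputs.

### 2.3. Intuitive description of the hard graphs

The bandlimited space is spanned by $M$ modes with disjoint random supports and by $k-M$ Gaussian modes. A sampler must hit all $M$ supports.

After normalisation, the $L$ filtered values at a node consist of unit Gaussian noise plus a signature of the support containing that node. For $L\ge\log k$, we arrange that signatures have squared norm about $LM/k$. Recognising one signature among $M$ requires squared norm of order $\log M$, as in sparse principal component analysis [14]. If $M$ is a small multiple of $k\log k/L$, the sampler is thus reduced to collecting $M$ coupons, which costs $k\log^2k/L$ samples.

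For small $L$, we use a second effect. Exponentially many (in $L$) of the modes have signatures that are shorter than usual by a factor of order $k^{-1/L}$. These modes can be hidden in many more nodes.

## 3. Reaching the lower bound

In this section the probes are independent standard Gaussian vectors, and only the ideal low-pass filter $\mathsf U_k\mathsf U_k^\top$ is used.

### 3.1. Independent sampling with few probes

Set
$$\tilde\ell_i:=\frac1L\sum_{l=1}^L(\mathsf U_k\mathsf U_k^\top r^l)_i^2,\qquad \tilde p_i:=\frac{\tilde\ell_i}{\sum_j\tilde\ell_j},\qquad p_i:=\frac{\tilde p_i}2+\frac1{2n}.\tag{1}$$
The distribution $\tilde p$ is the one proposed in [1]. The uniform part of $p$ limits the amplification of noise.

**Theorem 3.1.** *Let $m\ge CLk^{1+2/L}$, and draw $\omega_1,\dots,\omega_m$ independently from $p$. On every graph, with probability at least $0.99$ over the probes and the draws,*
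$$\frac12\|x\|^2\le\frac1m\sum_{j=1}^m\frac{x_{\omega_j}^2}{p_{\omega_j}}\le\frac32\|x\|^2\qquad\text{for all }x\in\operatorname{span}(\mathsf U_k).$$
*The same holds with $\tilde p$ in place of $p$.*

*Proof.* See Appendix B.1. ∎

### 3.2. The logarithm comes from localised signals

Independent draws may miss a signal that is concentrated on a set of small mass. The next theorem shows that, for the lower isometry inequality, this is the only obstruction to constant oversampling. The matrix $Y$ represents nodes that have already been selected.

**Theorem 3.2.** *Let $v_1,\dots,v_N$ lie in the unit ball of $\mathbb R^k$, and let $\rho>0$ satisfy $\rho\sum_iv_iv_i^\top\preceq I$. Suppose that $Y\succeq0$ and $s>0$ satisfy*
$$Y+\rho\sum_{i\notin B}v_iv_i^\top\succeq\frac14I\qquad\text{whenever }\rho|B|\le s.\tag{2}$$
*Let $r\ge800$ with $r\rho<1$, and let $\xi_i$ be independent Bernoulli variables of mean $r\rho$. Then*
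$$\mathbb P\Big\{\lambda_{\min}\Big(Y+\frac1r\sum_i\xi_iv_iv_i^\top\Big)\le\frac1{400}\Big\}\le2k\exp\Big(-\frac{rs}{200000}\Big).$$

*Proof.* See Appendix B.2. ∎

The matrix Chernoff bound used in [1] has an exponent of order $r$. Here the exponent is of order $rs$, so a constant $r$ suffices once $s\ge\log k$.

The proof lets the random matrix act on vector-valued polynomials. This viewpoint is developed for Gaussian matrices by Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang [15]. We combine it with exponential weights in the manner of Combes and Thomas [16], and with a barrier in the spirit of [5].

### 3.3. A sparsifier that preserves large values

To enforce (2), we need $O(k)$ nodes that catch all localised signals. We must also be able to verify this from the probes, which reveal only large correlations. An ordinary spectral sparsifier might catch a localised signal through many small values. The following theorem lets us prevent this.

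**Theorem 3.3.** *Let $v_1,\dots,v_N$ lie in the unit ball of $\mathbb R^k$. Let $\mu\ge0$ have total mass at most $\kappa$ and satisfy $\sum_i\mu_iv_iv_i^\top\preceq I$. For every $\varepsilon\in(0,1)$ there is $\nu\ge0$, of total mass at most $2\kappa$ and with at most $3000\kappa/\varepsilon^2$ nonzero entries, such that*
$$\Big|\sum_i(\nu_i-\mu_i)\big(1-\cos\langle v_i,y\rangle\big)\Big|\le\varepsilon\|y\|^2\qquad\text{for all }y\in\mathbb R^k.$$

*Proof.* See Appendix B.3. ∎

Letting $y\to0$ gives
$$\Big\|\sum_i(\nu_i-\mu_i)v_iv_i^\top\Big\|\le2\varepsilon,\tag{3}$$
which is the theorem of Batson, Spielman and Srivastava [5] up to constants. As in partial colouring proofs [7], we treat a constant fraction of the problem at each step. Our step comes from a saddle point of a zero-sum game.

### 3.4. The complete algorithm

Given weights $\mu,\nu\ge0$, a number $s>0$ and vectors $v=(v_i)_{i\le N}$, define
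$$\mathcal U:=\{u:\ \mu(\operatorname{supp}u)\le s,\ \mu(u^2)\le1\},\qquad \mathcal Z_\nu:=\{z:\ \nu(z^2)\le4,\ \nu(|z|)\le10^4\sqrt s\},$$
$$D(\nu;v):=\max_{u\in\mathcal U}\ \min_{z\in\mathcal Z_\nu}\Big\|\sum_i(\mu_iu_i-\nu_iz_i)v_i\Big\|.$$
This quantity measures how well $\nu$ reproduces the localised combinations of the $v_i$. Its coefficient vectors have $\ell_1$ norm $O(\sqrt s)$, which is why about $s\log k$ probes suffice to estimate it.

Let $\alpha=1/50$, $\kappa=4e^7k$ and $L_0=\lceil\log k\rceil$. For suitable absolute constants $C_1,C_2,c_3$, set
$$N=\lceil C_1k\log k\rceil,\qquad \mu_i=\rho=\frac{2\kappa}{3N},\qquad s=\frac{c_3L}{\log k},\qquad r=C_2\Big(1+\frac{\log^2k}L\Big).$$

**Algorithm 1** (for $L\ge2L_0$ and $r\rho<1$).

1. Compute $p$ as in (1) from the first $L_0$ probes. Draw a pool of independent nodes $o_1,\dots,o_N$ from $p$.
2. Let $\hat v_i$ be the vector of values of the other $L-L_0$ filtered probes at $o_i$, divided by $\sqrt{(L-L_0)\kappa p_{o_i}}$.
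3. Find $\nu\ge0$ of total mass at most $2\kappa$, with at most $3000\kappa/\alpha^4$ nonzero entries, such that $D(\nu;\hat v)\le8\alpha$. If there is none, take $\nu=0$.
4. Draw independent Bernoulli variables $\xi_i$ of mean $r\rho$. Output each $o_i$ with multiplicity $\lceil8r\nu_i\rceil+\xi_i$.

**Theorem 3.4 (Upper bound).** *There are absolute constants $c,C>0$ such that the following holds for $k\ge2$, $L\ge1$ and $m\ge C\,m^*(k,L)$. There is a one-batch sampler, using at most $L$ Gaussian probes and the ideal low-pass filter, that returns $m$ nodes and a distribution $p\ge1/(2n)$. On every graph, with probability at least $0.9$, they satisfy*
$$\frac1m\sum_{j=1}^m\frac{x_{\omega_j}^2}{p_{\omega_j}}\ge c\|x\|^2\qquad\text{for all }x\in\operatorname{span}(\mathsf U_k).\tag{4}$$

*Proof.* See Appendix B.4. ∎

Inequality (4) implies $\sum_jx_{\omega_j}^2\ge\frac{cm}{2n}\|x\|^2$, so Theorems 2.2 and 3.4 match. It is also the only half of the restricted isometry property needed for the upper bounds on the reconstruction error in [1, Theorems 3.1 and 3.2]. Those bounds therefore hold here, with $c$ in place of $1-\delta$.

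## 4. Conclusion and perspectives

We have determined, up to constants, how the number of samples depends on the size of one batch of probes. Up to $O(\log k)$ probes, the energy at each node is all that is worth using in the worst case. Beyond that point correlations become useful, and at $\log^2k$ probes they remove the logarithmic oversampling.

Three questions remain. Step 3 of Algorithm 1 is an exhaustive search, and we do not know whether the same trade-off is attainable in polynomial time. We do not know whether the upper isometry inequality can be obtained at the same cost when $L\gg\log k$. Finally, the trade-off on bounded-degree graphs may be different.

## Appendix A - Proof of the theorem in Section 2

We first treat Gaussian probes and arbitrary subspaces. We then pass to graphs, and finally to arbitrary probes.

### A.1. A hard random subspace

**Proposition A.1.** *Let $k$ be large, $L\le\log^2k$ and $m\le c\,m^*(k,L)$. There are $N\le k^C$ and a random $k$-dimensional subspace $V\subset\mathbb R^N$ with the following property. Let $X\in\mathbb R^{N\times L}$ be standard Gaussian and independent of $V$. If a randomised rule maps $(X,P_VX)$ to a set $S$ of at most $m$ indices, then with probability at least $0.95$ some nonzero vector of $V$ vanishes on $S$.*

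*Proof.* By conditioning, we may assume that the rule is deterministic. Throughout, $o(1)$ refers to $k\to\infty$, uniformly in $L$.

**Step 1: construction.** Let $K=10^8$, $\tau=k^{-3}$ and $N=k^b$, where $b$ is a large absolute integer. We distinguish two cases.

- *Case 1: $L\le c_1\log k$.* Set $M=\lfloor k/2\rfloor$, $\beta=5K^2k^{-1-2/L}$, $\sigma^2=2$ and $J_0=K^L/10$. We take $c_1$ small enough that $\beta k\le1/2$ and $4^L\le k/4$.
- *Case 2: $L>c_1\log k$.* Set $M=\lfloor c_2k\log k/L\rfloor$, $\beta=1/(2M)$, $\sigma^2=1$ and $J_0=M$. The constant $c_2\le c_1/2$ is fixed in Step 4, after $b$.

In both cases $M\le k/2$, $M\beta\le1/2$ and $\beta\ge k^{-3}$. For $c$ small enough, we also have
$$m\le k^4\qquad\text{and}\qquad m\le\frac{\log J_0}{36\beta}.\tag{5}$$

Draw independent labels $z_1,\dots,z_N\in\{0,\dots,M\}$, with probabilities $\beta_j=\beta$ for $j\ge1$ and $\beta_0=1-M\beta$. Let $g_i\in\mathbb R$ and $h_i\in\mathbb R^{k-M}$ be independent and standard Gaussian. In this proof, set $\alpha=(\beta(1+\tau^2))^{-1/2}\ge1$ and $s^2=M\beta+\beta_0\sigma^2\in[1,2]$. The $i$th row of $A\in\mathbb R^{N\times k}$ is
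$$A_i=\begin{cases}\big(\alpha(1+\tau g_i)e_j,\ h_i/s\big)&\text{if }z_i=j\ge1,\\ \big(0,\ \sigma h_i/s\big)&\text{if }z_i=0,\end{cases}$$
where $e_j$ is the $j$th basis vector of $\mathbb R^M$. Thus $\mathbb EA_iA_i^\top=I$.

Call $z$ *balanced* if every label occurs at least $\beta N/4$ times. This has probability $1-o(1)$, and $A$ then has rank $k$ almost surely. Let $V$ be the range of $A$ if $z$ is balanced, and a fixed $k$-dimensional subspace otherwise. If $S$ misses a label $j\ge1$, then column $j$ of $A$ vanishes on $S$. It suffices to bound the probability that $S$ meets all these labels.

For balanced $z$, define
$$\widehat\Sigma=A^\top A/N,\qquad \Theta=\sqrt N(A^\top A)^{-1}A^\top X,\qquad Y=A\Theta=\sqrt NP_VX,\qquad R=X-P_VX.$$
The set $S$ is a function of $(R,Y)$. Given $A$, the matrices $\Theta$ and $R$ are independent. The columns of $\Theta$ are independent with law $N(0,\widehat\Sigma^{-1})$, and $R$ is standard Gaussian conditioned on $A^\top R=0$.

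Write $y_i,r_i$ for the rows of $Y,R$, and $R_j$ for the submatrix of $R$ formed by the rows with label $j$. Write $\theta_1,\dots,\theta_M$ for the first $M$ rows of $\Theta$, and $\Theta_0$ for the remaining block.

**Step 2: a change of measure.** Let $\mathbb Q$ be the measure whose density with respect to $\mathbb P$ is
$$W=\mathbf 1_{\{z\text{ balanced}\}}\,(\det\widehat\Sigma)^{-L}\exp\big(\tfrac12\operatorname{tr}\Theta^\top(\widehat\Sigma-I)\Theta\big).$$
The entries of $A$ have subgaussian norm $O(k^{3/2})$. For large $b$, the scalar Bernstein inequality, applied to each entry of $\widehat\Sigma$, gives
$$\mathbb P\{\|\widehat\Sigma-I\|>k^{-3}\}\le e^{-\sqrt N}.\tag{6}$$
Also $\|\Theta\|_F\le k$ with probability $1-o(1)$. Hence $\mathbb P\{W<1/2\}=o(1)$.

Integrating out $\Theta$ shows that $\mathbb Q$ has total mass $\mathbb E[(\det\widehat\Sigma)^{-L/2};\,z\text{ balanced}]$. Given a balanced $z$, the columns of $A$ are independent Gaussian vectors. Each has at least $k+2L+2$ independent coordinates of variance at least $\tau^2$. Its squared distance to the span of the previous columns therefore stochastically dominates $\tau^2\chi^2_{2L+2}$, conditionally on those columns.

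The product of these squared distances is $\det A^\top A$, and $\mathbb E(\chi^2_{2L+2})^{-L}\le1$. Thus $\mathbb E[(\det\widehat\Sigma)^{-L};\,z\text{ balanced}]\le(N/\tau^2)^{kL}$. By (6) and Cauchy–Schwarz, the total mass of $\mathbb Q$ is at most $1+o(1)\le2$.

We next compute the conditional law of the labels under $\mathbb Q$. Let $\mathbb P_z$ be the law of $A$ given a balanced $z$, and let $\mathcal N$ denote standard Gaussian measure. For fixed $R$, let $G_z(R)$ be the density at $0$ of $A^\top R$ under $\mathbb P_z$. Then
$$(2\pi)^{-kL/2}(\det A^\top A)^{-L/2}\,\mathbb P_z(dA)\,\mathcal N(dR\mid A^\top R=0)=G_z(R)\,\mathcal N(dR)\,\mathbb P_z(dA\mid A^\top R=0).\tag{7}$$
Indeed, both sides are carried by the open set where $A$ and all $R_j$ have full column rank. Take a continuous function with compact support in that set, multiply it by the $N(0,\epsilon^2I)$ density evaluated at $A^\top R$, and integrate against $\mathbb P_z\otimes\mathcal N$. As $\epsilon\to0$, integrating first in $R$ gives the left side, and integrating first in $A$ gives the right side.

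By (7), $\mathbb Q$ is proportional to
$$\mathbf 1_{\{z\text{ balanced}\}}\prod_i\beta_{z_i}\cdot\mathcal N(dR)\,\mathcal N(d\Theta)\,G_z(R)\,\mathbb P_z(dA\mid A^\top R=0).$$
Fix $R$ and $\Theta$, and let the columns of $E$ be an orthonormal basis of $\ker\Theta^\top$. For a row with label $j$, under the unconditioned Gaussian law, let $f_j$ be the density of $\Theta^\top A_i$. Let $\mu_{ij}$ and $C_j$ be the mean and covariance of $E^\top A_i$ given $\Theta^\top A_i=y_i$. Under $\mathbb P_z$ and given $Y$, the matrix $N^{-1/2}E^\top A^\top R$ is Gaussian, with mean and covariance
$$u(z)=N^{-1/2}\sum_i\mu_{iz_i}\otimes r_i,\qquad T(z)=N^{-1}\sum_{j}C_j\otimes R_j^\top R_j.$$
Step 3 shows that $T(z)$ is invertible for almost all $(R,\Theta)$. Let $\Gamma(z)$ be the density at $0$ of this Gaussian law.

The matrix $A^\top R$ is an invertible linear function of $(Y^\top R,E^\top A^\top R)$, and this function does not depend on $z$. Consequently, under $G_z(R)\mathbb P_z(\cdot\mid A^\top R=0)$, the matrix $Y$ has density $\Gamma(z)\prod_if_{z_i}(y_i)$ on $\{Y^\top R=0\}$, up to a factor depending only on $(R,\Theta)$. We obtain
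$$\mathbb Q(z\mid R,\Theta,Y)\ \propto\ \mathbf 1_{\{z\text{ balanced}\}}\,\Gamma(z)\prod_i\pi_{iz_i},\qquad \pi_{ij}:=\frac{\beta_jf_j(y_i)}{\sum_{j'}\beta_{j'}f_{j'}(y_i)}.\tag{8}$$

**Step 3: a few labels hardly affect $\Gamma$.** We claim that the following event has $\mathbb P$-probability $1-o(1)$.

> $\mathcal E_1$: every $z'$ that differs from $z$ in at most $k^4$ places is balanced and satisfies $|\log\Gamma(z')-\log\Gamma(z)|\le1/10$.

In this step, the exponents $C$ do not depend on $b$ or $c_2$. Standard Gaussian and binomial tail bounds show that, with probability $1-o(1)$,
$$\|\Theta\|\le k,\qquad \Theta_0^\top\Theta_0\succeq I,\qquad \|P_VX\|_F\le k,\qquad \max_i(\|r_i\|+\|y_i\|)\le k^C,$$
every label occurs at least $\beta N/2$ times, and the rows of $X$ with any given label have Gram matrix at least $(\beta N/3)I$. These bounds give $R_j^\top R_j\succeq(\beta N/8)I$.

The covariance of each $f_j$ is at least $I/2$. The formulas for Gaussian conditioning thus give $\|\mu_{ij}\|,\|C_j\|\le k^C$ for all $i,j$. Given $(z,A,\Theta)$, the columns of $R$ are centred with covariance at most $I$. Hence the conditional expectation of $\|u(z)\|^2$ is at most $L\max_{i,j}\|\mu_{ij}\|^2$, and $\|u(z)\|\le k^C$ with probability $1-o(1)$.

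We now bound $\sum_jC_j$ from below. Let $e$ be a unit vector with $e^\top C_je\le\epsilon^2$ for all $j\ge1$. Write $v=Ee=(v_1,\dots,v_M,v_0)$, where $v_0\in\mathbb R^{k-M}$. A Gaussian conditional variance is a least-squares residual, so
$$e^\top C_je=\min_{t\in\mathbb R^L}\Big\{\alpha^2\tau^2(v_j-\langle\theta_j,t\rangle)^2+s^{-2}\|v_0-\Theta_0t\|^2\Big\}.$$
The minimisers $t_j$ satisfy $\|v_0-\Theta_0t_j\|\le2\epsilon$, and hence $\|t_j-t_1\|\le4\epsilon$. It follows that $|v_j-\langle\theta_j,t_1\rangle|\le\epsilon/\tau+4k\epsilon$. As $v$ is orthogonal to the columns of $\Theta$, we get $1\le\|v-\Theta t_1\|\le k^C\epsilon$.

Therefore $\sum_jC_j\succeq k^{-C}I$ and $T(z)\succeq k^{-C}I$. The same argument with $\epsilon=0$ shows that $T(z)$ is invertible whenever $\Theta_0$ and all $R_j$ have rank $L$.

Changing $k^4$ labels changes $u$ and $T$ by at most $k^C/\sqrt N$ in norm. Since $\log\Gamma=\text{const}-\frac12\log\det T-\frac12u^\top T^{-1}u$, in dimension at most $kL$, it changes $\log\Gamma$ by at most $k^C/\sqrt N$. Taking $b$ large proves the claim.

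**Step 4: many labels remain hidden.** We mark some of the labels $1,\dots,M$, using only $\Theta$ and fresh randomness. Conditioning also on the marks does not change (8). Let $J$ be the number of marked labels. We show that the following event has $\mathbb P$-probability at least $0.99-o(1)$.

> $\mathcal E_2$: $J\ge J_0$, and for every $i$ we have $\max_{j\text{ marked}}\pi_{ij}\le1/2$ and $\sum_{j\text{ marked}}\pi_{ij}\le12\beta J$.

By (6), at a cost $o(1)$ in total variation, we may take $\Theta$ standard Gaussian and independent of $(z,A)$. Put $\Lambda=\Theta_0^\top\Theta_0/s^2$ and $w_j=\alpha\Lambda^{-1/2}\theta_j$. With probability $1-o(1)$, we have $(k/5)I\preceq\Lambda\preceq1.1kI$. If this fails, mark nothing. Otherwise, given $\Theta_0$, the $w_j$ are independent with law $N(0,Q)$, where
$$\frac1{2\beta k}I\preceq Q\preceq\frac5{\beta k}I.$$

We work with $\bar y_i=\Lambda^{-1/2}y_i$, which does not change ratios of densities. It equals $(1+\tau g_i)w_j+\zeta_i$ if $z_i=j\ge1$, and $\sigma\zeta_i$ if $z_i=0$. Here $\zeta_i$ is standard Gaussian given $\Theta$. With probability $1-o(1)$, all $|\tau g_i|\le1$ and all $\|\bar y_i\|\le k^2$.

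Let $H_w$ be the density of $N(w,I)$ divided by that of $N(0,\sigma^2I)$. The density of $N(w,I+\tau^2ww^\top)$ at $y$ is at most $\exp(\tau^2\langle y-w,w\rangle^2/2)$ times that of $N(w,I)$. Since $\beta_0\ge1/2$,
$$\pi_{ij}\le4\beta H_{w_j}(\bar y_i)\qquad\text{whenever }\|w_j\|^2\le2\log^2k.\tag{9}$$

*Case 1.* Here $I\preceq Q\preceq K^{-2}k^{2/L}I$. The density of $w_j$ is thus at least $(K^L/k)\varphi$, where $\varphi$ is the standard Gaussian density. Mark $j$ with probability equal to $(K^L/k)\varphi(w_j)\mathbf 1_{\{\|w_j\|^2\le2L\}}$ divided by that density. Then $J$ is binomial with mean at least $K^L/5$, and Chebyshev's inequality gives $\mathbb P\{J<J_0\}\le20/K$.

Given the marks, the marked $w_j$ are independent, with a common density at most $2\varphi$. The convolution $\varphi*\varphi$ is the density of $N(0,2I)$, so $\mathbb EH_{w_j}(y)\le2$ for every $y$. Moreover,
$$H_w(y)=2^{L/2}e^{\|w\|^2/2}e^{-\|y-2w\|^2/4}=2^{L/2}e^{\|w\|^2/2}\,\mathbb E_\xi\,e^{\mathrm i\langle\xi,y-2w\rangle},\qquad\xi\sim N(0,I/2).$$
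For marked labels the prefactor is at most $4^L$. By (9), $\pi_{ij}\le4\beta4^L\le1/2$.

In the last formula, $y$ enters only through a factor of modulus one. A variance bound for each fixed $\xi$ therefore gives
$$\mathbb E\sup_y\Big|\frac1J\sum_{j\text{ marked}}\big(H_{w_j}(y)-\mathbb EH_{w_j}(y)\big)\Big|\le\frac{4^L}{\sqrt J}\le0.002\qquad(J\ge J_0).$$
With probability at least $0.998$, we thus have $\sum_{j\text{ marked}}H_{w_j}(y)\le3J$ for all $y$. Together with (9), this gives $\mathcal E_2$.

*Case 2.* Mark all $M$ labels. Then $\sum_{j\ge1}\pi_{ij}\le1=2\beta J$. Here $Q\preceq(10c_2\log k/L)I$. With probability $1-o(1)$, for all $i$ and $j$,
$$\|w_j\|^2\le\frac{10c_2\log k}L(2L+6\log k)\le\epsilon\log k,\qquad\langle\zeta_i,w_j\rangle\le2\|w_j\|\sqrt{(b+1)\log k},$$
where $\epsilon=10c_2(2+6/c_1)$. Choose $c_2$ so that $2\epsilon+2\sqrt{\epsilon(b+1)}\le1/2$. Then $H_{w_j}(\bar y_i)\le e^{\langle\bar y_i,w_j\rangle}\le\sqrt k$. By (9), $\pi_{ij}\le2\sqrt k/M\le1/2$, because $M\ge\lfloor c_2k/\log k\rfloor$.

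**Step 5: coupon collecting.** Suppose that $\mathcal E_2$ holds, and first draw the labels in $S$ independently with probabilities $\pi_{ij}$. Let $Z$ count the marked labels that are missed. We have $1-t\ge4^{-t}$ on $[0,1/2]$. Jensen's inequality and (5) give
$$\mathbb EZ\ge\sum_{j\text{ marked}}4^{-\sum_{i\in S}\pi_{ij}}\ge J\,4^{-12\beta m}\ge\sqrt{J_0}.$$
The events that two different labels are missed have nonpositive covariance, since $1-t-t'\le(1-t)(1-t')$. Hence $\operatorname{Var}Z\le\mathbb EZ$, and $Z=0$ has probability at most $J_0^{-1/2}$.

Now condition $\mathbb Q$ on $(R,\Theta,Y)$, the marks, and the labels outside $S$. If $\mathcal E_1$ holds for some choice of the labels in $S$, then by (8) their conditional law is at most $e^{1/5}<2$ times the product law just considered. Let $\mathcal H$ be the event that $S$ meets all labels $j\ge1$. As $\mathbb Q$ has mass at most $2$, we get $\mathbb Q(\mathcal H\cap\mathcal E_1\cap\mathcal E_2)\le4J_0^{-1/2}$. Finally,
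$$\mathbb P(\mathcal H)\le\mathbb P(\mathcal E_1^c)+\mathbb P(\mathcal E_2^c)+\mathbb P\{W<1/2\}+8J_0^{-1/2}\le0.05.\qquad∎$$

### A.2. Proof of Theorem 2.2(i)

Let $V_0\subset\mathbb R^{n_0}$ have dimension $k-1$, and put $n=2n_0$. Let $\Pi$ be the projector onto $\{(v,-v):v\in V_0\}$, and set
$$\mathsf L=I-\frac1n\mathbf 1\mathbf 1^\top-\frac1{2n}\Pi.\tag{10}$$
The rows of $\mathsf L$ sum to zero, and its off-diagonal entries lie in $[-\frac3{2n},-\frac1{2n}]$. It is therefore the Laplacian of a complete weighted graph. Its eigenvalues are $0$, then $1-\frac1{2n}$ with multiplicity $k-1$, then $1$. They do not depend on $V_0$, and every $(v,-v)$ with $v\in V_0$ is $k$-bandlimited.

Each $h(\mathsf L)$ is a known combination of $I$, $\mathbf 1\mathbf 1^\top$ and $\Pi$. A sampler thus learns only the projections onto $V_0$ of the differences between the two halves of its probes.

If $k$ is bounded or $L>\log^2(k-1)$, then $m^*(k,L)=O(k)$. For small $c$ we have $m<k$, and both parts of the theorem follow by counting dimensions.

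Otherwise, apply Proposition A.1 in dimension $k-1$, noting that $m^*(k,L)\le Cm^*(k-1,L)$. Take $n_0=N$ and $V_0=V$. For Gaussian probes, the normalised differences of the halves form a standard Gaussian matrix, independent of their sums. The sampler is then a rule covered by the proposition. Averaging over $V$ gives a fixed graph as required. ∎

### A.3. Proof of Theorem 2.2(ii)

We embed $V$ by a random isometry that makes any probes look Gaussian. We use the following fact [17]: a corner of fixed size of a Haar orthogonal $d\times d$ matrix, multiplied by $\sqrt d$, converges in total variation to a standard Gaussian matrix as $d\to\infty$.

Keep $N$ and $V$ as in Appendix A.2. Let $\delta\in(0,1)$, and let $q_0$ be an integer that is large in terms of $N$ and $L$ only. Set
$$H=\lceil10^4NL\log(1+\delta^{-2})\rceil,\qquad n_0=2^HNq_0.$$
Draw $h$ uniformly in $\{0,\dots,H-1\}$, and then uniformly random disjoint sets $B_1,\dots,B_N\subset[n_0]$ of size $q=2^hq_0$. The columns of $U_0\in\mathbb R^{n_0\times N}$ are independent uniform unit vectors supported on $B_1,\dots,B_N$. Let $U_1$ be a uniform orthonormal $N$-frame orthogonal to the columns of $U_0$. Then
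$$U=(U_0+\delta U_1)/\sqrt{1+\delta^2}$$
is an isometry. We use the graph (10) with $V_0=UV$.

Let $X\in\mathbb R^{n_0\times L}$ have orthonormal columns whose span contains the differences of the halves of the probes. This matrix depends only on the sampler's randomness. The sampler's data are determined by that randomness and by $UP_VU^\top X$. Writing $X_B$ for the rows of $X$ indexed by $B$, put
$$Z=\sqrt{n_0}\,(U_0+\delta U_1)^\top X,\qquad\Sigma(B)=\frac{n_0}{|B|}X_B^\top X_B+\delta^2I.$$

Given $X$ and the blocks, row $t$ of $\sqrt{n_0}U_0^\top X$ depends on at most $L$ orthonormal coordinates of a uniform unit vector in dimension $q$. It is therefore close in total variation to $N(0,(n_0/q)X_{B_t}^\top X_{B_t})$, uniformly in $X$.

Given also $U_0$, the matrix $U_1^\top X$ is distributed as an $N\times L$ corner of a Haar matrix of size $n_0-N$, multiplied by $(I-X^\top U_0U_0^\top X)^{1/2}$. Moreover, $\mathbb E\|U_0^\top X\|_F^2=NL/n_0$. For large $q_0$, the law of $Z$ given $X$ and the blocks is thus within $0.01$ of $\bigotimes_tN(0,\Sigma(B_t))$ in total variation, on average.

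We now show that these covariances are nearly equal. Fix $X$, and let $f(q)=\mathbb E\log\det\Sigma(B)$ for a uniform set $B$ of size $q$. By Jensen's inequality, $L\log\delta^2\le f(q)\le L\log(1+\delta^2)$. For $t\ge2$, set
$$\Delta_t=\log\det\frac{\Sigma(B_1)+\Sigma(B_t)}2-\frac12\log\det\Sigma(B_1)-\frac12\log\det\Sigma(B_t).$$
The first matrix is $\Sigma(B_1\cup B_t)$, so $\mathbb E[\Delta_t\mid h]=f(2q)-f(q)$. The average over $h$ telescopes and gives $\mathbb E\Delta_t\le10^{-4}/N$.

The Hellinger affinity of $N(0,\Sigma(B_1))$ and $N(0,\Sigma(B_t))$ is $e^{-\Delta_t/2}$. Hence the total variation distance between $\bigotimes_tN(0,\Sigma(B_t))$ and $N(0,\Sigma(B_1))^{\otimes N}$ is at most $(\sum_{t\ge2}\Delta_t)^{1/2}$. Its mean is at most $0.01$.

We can therefore couple these variables, independently of $V$, with a standard Gaussian $G\in\mathbb R^{N\times L}$ such that $Z=G\,\Sigma(B_1)^{1/2}$ with probability at least $0.98$.

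Consider the following rule. Given $(G,P_VG)$, draw $U$, the blocks and the sampler's randomness from their conditional law given $G$. Run the sampler with
$$UP_VG\,\Sigma(B_1)^{1/2}\big/\sqrt{n_0(1+\delta^2)}$$
in place of $UP_VU^\top X$. Return the indices $t$ such that $B_t$ contains a selected node, in either half of the graph.

Proposition A.1 applies to this rule. So, with probability at least $0.93$, there is a unit vector $v\in V$ with $v_t=0$ for every block met by the true sampler. At each selected position $i$, we then have $|(Uv)_i|\le\delta\|(U_1)_i\|$.

Each column of $U_1$ is uniform on the unit sphere of a subspace of dimension at least $n_0/2$. A union bound gives $\max_i\|(U_1)_i\|^2\le CN\log(n_0)/n_0$ with probability at least $0.99$. On both events, the unit signal $x=(Uv,-Uv)/\sqrt2$ satisfies
$$\sum_jx_{\omega_j}^2\le CmN\delta^2\,\frac{\log n_0}n.$$
For fixed $N$ and $L$, we have $\log n_0=O(\log(2/\delta))$. The right side is therefore at most $\gamma/n$ for small $\delta$. Averaging over $UV$ gives a fixed graph. ∎

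## Appendix B - Proof of the theorems in Section 3

### B.1. Proof of Theorem 3.1

We use the intrinsic matrix Bernstein inequality [18, Theorem 7.7.1]. Let $Z_i$ be independent centred symmetric matrices with $\|Z_i\|\le B$ and $\sum_i\mathbb EZ_i^2\preceq\mathsf V$. For $t\ge\|\mathsf V\|^{1/2}+B/3$,
$$\mathbb P\Big\{\Big\|\sum_iZ_i\Big\|\ge t\Big\}\le\frac{8\operatorname{tr}\mathsf V}{\|\mathsf V\|}\exp\Big(-\frac{t^2/2}{\|\mathsf V\|+Bt/3}\Big).$$

Nodes with $\ell_i=0$ contribute nothing. For the others, $\tilde\ell_i/\ell_i$ has law $\chi_L^2/L$, so
$$\mathbb P\{\tilde\ell_i\le t\ell_i\}\le(et)^{L/2}.\tag{11}$$
Let $\epsilon=10^{-8}$ and $t_j=e^{-1}16^j(\epsilon/k)^{2/L}$. Let $I_0$ contain the nodes with $\tilde\ell_i/\ell_i\le t_0$. For $j\ge1$, let $I_j$ contain those with $t_{j-1}<\tilde\ell_i/\ell_i\le t_j$.

By (11), $\mathbb E\,\ell(I_j)\le\epsilon4^{jL}$. Markov's inequality shows that, with probability at least $0.998$,
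$$\sum_i\tilde\ell_i\le1000k\qquad\text{and}\qquad\ell(I_j)\le\sqrt\epsilon\,8^{jL}\quad\text{for all }j\ge0.$$
Fix such probes. Then both $p_i$ and $\tilde p_i$ are at least $\tilde\ell_i/(2000k)$, which is the only property of the distribution that we use.

Let $X_j$ be the sum of $a_\omega a_\omega^\top/(mp_\omega)$ over the draws $\omega$ that fall in $I_j$. Then $\sum_j\mathbb EX_j=I$ and $\operatorname{tr}\mathbb EX_j=\ell(I_j)$. In particular $\mathbb E\|X_0-\mathbb EX_0\|\le2\sqrt\epsilon$, so this norm exceeds $1/4$ with probability at most $0.001$.

For $j\ge1$, the summands of $X_j$ have norm at most $2000k/(mt_{j-1})\le B_j:=(KL16^j)^{-1}$. Here $K$ can be made as large as we wish by increasing the constant in the theorem. Apply the inequality with $\mathsf V=B_j(\mathbb EX_j+e_1e_1^\top)$, whose norm lies in $[B_j,2B_j]$. We get
$$\mathbb P\{\|X_j-\mathbb EX_j\|\ge2^{-j-2}\}\le8(1+8^{jL})\exp(-KL4^j/96).$$
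For large $K$, these probabilities sum to less than $0.001$. Thus $\|\sum_jX_j-I\|\le1/2$ with overall probability at least $0.99$. ∎

### B.2. Proof of Theorem 3.2

Put $R=r/200\ge4$. We start with a deterministic lemma.

**Lemma B.1.** *For every $T\subset[N]$ there are weights $w_i(T)\in(0,1]$, $i\in T$, and a set $B(T)\supset T$ such that*
$$\sum_{i\in T}w_i(T)v_iv_i^\top\preceq RI,\qquad\rho|B(T)|\le\frac{5|T|}R,\qquad w_i(T\cup\{i\})\ge\frac16\quad\text{for }i\notin B(T).$$

*Proof.* Write $X=\sum_{i\in T}w_iv_iv_i^\top$. Let $w(T)$ maximise
$$\Phi_T(w)=\sum_{i\in T}(1+\log w_i-w_i)+\log\det(I-X/R)$$
over the set where all $w_i>0$ and $X\prec RI$. The function is strictly concave and tends to $-\infty$ at the boundary and at infinity, so the maximiser exists and is unique. At this point,
$$1/w_i-1=v_i^\top(RI-X)^{-1}v_i\ge0.$$
Hence $w_i\le1$. The matrix $Z=X(RI-X)^{-1}\succeq0$ has trace $\sum_i(1-w_i)\le|T|$.

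Let $B(T)=T\cup\{i:v_i^\top Zv_i>R/4\}$. Since $\rho\sum_iv_i^\top Zv_i\le|T|$ and $\rho\le1/R$, we have $\rho|B(T)|\le5|T|/R$.

For $i\notin B(T)$, the identity $(RI-X)^{-1}=(I+Z)/R$ gives $v_i^\top(RI-X)^{-1}v_i\le1/2$. Adding $i$ with weight $1$ thus shows that $\max\Phi_{T\cup\{i\}}\ge\max\Phi_T-\log2$. On the other hand, removing $i$ can only increase the determinant, so
$$\max\Phi_{T\cup\{i\}}\le\max\Phi_T+1+\log w_i(T\cup\{i\}).$$
Therefore $w_i(T\cup\{i\})\ge1/(2e)\ge1/6$. ∎

*Proof of the theorem.* Let $q=r\rho$, $\lambda=\sqrt{(1-q)/q}$ and $M=Y+r^{-1}\sum_i\xi_iv_iv_i^\top$. Expand functions of $\xi$ with values in $\mathbb R^k$ as $\psi=\sum_T\psi_T\chi_T$, in the orthonormal basis $\chi_T=\prod_{i\in T}(\xi_i-q)/\sqrt{q(1-q)}$. Conditioning on $\xi_i=1$ in the $i$th term of $M$ gives
$$\mathbb E\langle\phi,M\psi\rangle=\sum_T\Big[\langle\phi_T,Y\psi_T\rangle+\rho\sum_{i\notin T}\langle v_i,\phi_T+\lambda\phi_{T\cup\{i\}}\rangle\langle v_i,\psi_T+\lambda\psi_{T\cup\{i\}}\rangle\Big].\tag{12}$$

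Set $d=\lceil sR/5\rceil$, $\theta=49/50$ and $h_j=\theta^{\min(j,d)}$. Take $\phi_T=h_{|T|}\psi_T$, and write
$$E_j=\sum_{|T|=j}\|\psi_T\|^2,\qquad F=\sum_jh_jE_j.$$
The terms of (12) with $|T|\ge d$ are nonnegative. For $|T|<d$ and $i\notin T$, abbreviate $a=\langle v_i,\psi_T\rangle$, $b=\lambda\langle v_i,\psi_{T\cup\{i\}}\rangle$ and $w=w_i(T\cup\{i\})$. The corresponding product in (12) is $h_{|T|}$ times
$$(a+\theta b)(a+b)\ \ge\ \tfrac12(a+b)^2-(1-\theta)^2a^2\ \ge\ \tfrac14wa^2-\tfrac12wb^2-\tfrac1{2500}a^2.$$

Since $|T|<d$, we have $\rho|B(T)|\le s$. By (2) and Lemma B.1, the term in $Y$ and the terms in $a^2$ together contribute at least
$$h_{|T|}\Big(\frac1{96}-\frac1{2500}\Big)\|\psi_T\|^2\ge\frac{h_{|T|}}{100}\|\psi_T\|^2.$$
For the terms in $b^2$, sum over $|T|=j$ and group them by the set $T\cup\{i\}$. As $\rho\lambda^2\le1/r$, Lemma B.1 bounds their total size by $h_jRE_{j+1}/(2r)\le h_{j+1}E_{j+1}/200$. Altogether,
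$$\mathbb E\langle\phi,M\psi\rangle\ge\frac1{100}\sum_{j<d}h_jE_j-\frac1{200}\sum_{j\le d}h_jE_j\ge\frac F{200}-\frac{\theta^d}{100}\,\mathbb E\|\psi\|^2.$$

Apply this to $\psi=e^{-tM}y$, where $y$ is a fixed unit vector. Then $\|\psi\|\le1$, $F(0)=1$, and
$$F'(t)=-2\,\mathbb E\langle\phi,M\psi\rangle\le-F/100+\theta^d/50.$$
It follows that $F(2d)\le e^{-d/50}+2\theta^d\le3e^{-d/50}$. Since $\|\mathbb E\psi\|^2=E_0\le F$, summing over an orthonormal basis of vectors $y$ gives $\mathbb E\operatorname{tr}e^{-2dM}\le2ke^{-d/100}$.

If $\lambda_{\min}(M)\le1/400$, this trace is at least $e^{-d/200}$. Markov's inequality and $d\ge rs/1000$ complete the proof. ∎

### B.3. Proof of Theorem 3.3

Write $\varphi_y(i)=1-\cos\langle v_i,y\rangle$. Products of vectors in $\mathbb R^N$ are taken entrywise.

We use the contraction principle with an offset [19]. If $\epsilon_t$ are independent random signs, $\Psi$ is $1$-Lipschitz and $a\ge0$, then for any functions $g,f_1,\dots,f_T$,
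$$\mathbb E\sup_y\Big[g(y)+a\sum_t\epsilon_t\Psi(f_t(y))\Big]\le\mathbb E\sup_y\Big[g(y)+a\sum_t\epsilon_tf_t(y)\Big].$$

**Lemma B.2.** *Under the assumptions of Theorem 3.3, let $\eta>0$. There are $\nu'\ge0$, of mass at most $\kappa$ and with at most $\lceil64\kappa/\eta^2\rceil$ nonzero entries, and $0\le\mu'\le\mu$, of mass at most $\kappa/16$, such that*
$$|(\nu'+\mu'-\mu)(\varphi_y)|\le\eta\|y\|^2\qquad\text{for all }y.$$

*Proof.* Assume that $\mu\ne0$, and let $|\mu|$ be its total mass. Draw $T=\lceil64\kappa/\eta^2\rceil$ independent indices $i_t$ from $\mu/|\mu|$. Let $\lambda$ give weight $|\mu|/T$ to each draw, and set
$$\sigma=\lambda-\mu,\qquad Z_\pm=\sup_y\Big[\pm\sigma(\varphi_y)-\frac\eta2\|y\|^2\Big].$$
Symmetrisation and contraction give
$$\mathbb EZ_\pm\le\mathbb E\sup_y\Big[\frac{2|\mu|}T\sum_t\epsilon_t\langle v_{i_t},y\rangle-\frac\eta2\|y\|^2\Big]\le\frac{2\kappa^2}{\eta T}.$$
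Fix a draw for which $Z_++Z_-\le\eta\kappa/16$.

Take the closed convex hull of the pairs $(\mathbf 1-\varphi_w,t)$ with $w\in\mathbb R^k$ and $t\ge\|w\|^2$. Let $\mathcal K$ consist of its points $(f,t)$ with $f\ge0$. This set is closed and convex, and it contains $(\mathbf 1,0)$. Every $(f,t)\in\mathcal K$ satisfies $f\le1$ and
$$\pm\sigma(\mathbf 1-f)\le Z_\pm+\eta t/2,\qquad\mu(\mathbf 1-f)\le t/2,\tag{13}$$
because these affine inequalities hold for the generating pairs. Moreover, for every $y$,
$$(f,t)\in\mathcal K\ \Longrightarrow\ \big(f\,(\mathbf 1-\varphi_y/2),\ t+\|y\|^2/2\big)\in\mathcal K.\tag{14}$$
Indeed, this affine map preserves nonnegativity. By the product formula for cosines and the parallelogram law, it sends a generating pair at $w$ to an average of generating pairs at $w$, $w$, $w+y$ and $w-y$.

Consider the game on $\mathcal K\times\mathcal K$ with payoff
$$\sigma(ff')+\eta t-\eta t',$$
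minimised over $(f,t)$ and maximised over $(f',t')$. For either player, a strategy whose second coordinate exceeds $\|\sigma\|_1/\eta$ is worse than $(\mathbf 1,0)$. The remaining strategies form a compact convex set, and the payoff is affine in each strategy. The minimax theorem therefore provides a saddle point $(f,t),(f',t')$ of the whole game.

Deviating to $(\mathbf 1,0)$ gives $\sigma(ff')+\eta t\le\sigma(f')$ and $\sigma(ff')-\eta t'\ge\sigma(f)$. Subtracting and using (13),
$$\eta(t+t')\le\sigma(\mathbf 1-f)-\sigma(\mathbf 1-f')\le Z_++Z_-+\eta(t+t')/2.$$
Hence $t+t'\le\kappa/8$.

The deviation (14) by the first player gives $\sigma(ff'\varphi_y)\le\eta\|y\|^2$. The same deviation by the second player gives $\sigma(ff'\varphi_y)\ge-\eta\|y\|^2$.

Take $\nu'=ff'\lambda$ and $\mu'=(\mathbf 1-ff')\mu$. Then $\nu'+\mu'-\mu=ff'\sigma$. By (13), the mass of $\mu'$ is at most $\mu(\mathbf 1-f)+\mu(\mathbf 1-f')\le\kappa/16$. ∎

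*Proof of the theorem.* Apply the lemma repeatedly to the remainder, with $\kappa_j=16^{-j}\kappa$ and $\eta_j=2^{-j-2}\varepsilon$ for $j=0,1,\dots$. Stop as soon as $\kappa_j\le\varepsilon$ and discard the remainder, which costs at most $\varepsilon\|y\|^2/2$. The other errors sum to at most $\varepsilon\|y\|^2/2$.

Let $\nu$ be the sum of the measures $\nu'$ obtained. Its mass is at most $\sum_j\kappa_j\le2\kappa$. At every step performed, $64\kappa_j/\eta_j^2\ge1$. The number of nonzero entries of $\nu$ is thus at most $\sum_j128\kappa_j/\eta_j^2\le3000\kappa/\varepsilon^2$. ∎

### B.4. Proof of Theorem 3.4

Recall that $\alpha=1/50$ in Section 3.4.

**Lemma B.3.** *Let $\nu$ be given by Theorem 3.3 with $\varepsilon=\alpha^2$. Then $D(\nu;v)\le7\alpha$ for every $s>0$.*

*Proof.* Let $\Psi(t)=t^2/2-1+\cos t$. We have $0\le\Psi(t)\le\min\{t^2/2,t^4/24\}$, and $\Psi(t)\ge t^2/4$ for $|t|\ge3$. Fix a unit vector $y$, and set
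$$f_i=\langle v_i,y\rangle,\qquad\theta=\alpha/\sqrt s,\qquad H^2=\nu\big(f^2\mathbf 1_{\{|f|>\alpha\theta\}}\big).$$
By (3), $H^2\le\nu(f^2)\le2$. Theorem 3.3 at $y/\theta$, together with (3), gives $\theta^2|(\nu-\mu)(\Psi(f/\theta))|\le2\alpha^2$. Therefore
$$\tfrac14\,\mu\big(f^2\mathbf 1_{\{|f|\ge3\theta\}}\big)\le\theta^2\nu(\Psi(f/\theta))+2\alpha^2\le\tfrac12H^2+\tfrac{\alpha^2}{24}\nu(f^2)+2\alpha^2\le\tfrac12H^2+3\alpha^2.$$

Every $u\in\mathcal U$ satisfies $\mu(|u|)\le\sqrt s$. Splitting according to whether $|f|\ge3\theta$, we obtain
$$\mu(uf)\le3\theta\sqrt s+2H+4\alpha=2H+7\alpha.$$
Let $z=2f\mathbf 1_{\{|f|>\alpha\theta\}}/H$, or $z=0$ if $H=0$. Then $\nu(zf)=2H$, $\nu(z^2)\le4$, and $\nu(|z|)\le2H/(\alpha\theta)\le10^4\sqrt s$. So $z\in\mathcal Z_\nu$.

Thus, in every unit direction $y$, the point $\sum_i\mu_iu_iv_i$ exceeds the support function of the compact convex set $\{\sum_i\nu_iz_iv_i:z\in\mathcal Z_\nu\}$ by at most $7\alpha$. Its distance to that set is at most $7\alpha$. ∎

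*Proof of the theorem.* Choose $C_1$ so that Theorem 3.1 applies to $N$ draws and $L_0$ probes. That theorem already covers three situations.

- If $k$ is bounded, use one probe.
- If $L<2L_0$, use all probes, since $Lk^{1+2/L}=O(m^*)$.
- If $L\ge2L_0$, then $r\kappa=O(m^*)$. When also $r\rho\ge1$, we have $N\le r\kappa\le m$, and we use $L_0$ probes.

In the remaining case we run Algorithm 1. The condition in its Step 3 is semialgebraic, so $\nu$ can be chosen measurably. Put $v_i=a_{o_i}/\sqrt{\kappa p_{o_i}}$.

*The pool.* By Theorem 3.1, with probability at least $0.99$,
$$\tfrac13I\preceq\rho\sum_iv_iv_i^\top\preceq I.\tag{15}$$
We check that the $v_i$ lie in the unit ball. The variable $L_0\sum_i\tilde\ell_i$ has law $\chi^2_{kL_0}$, so $\sum_i\tilde\ell_i\in[k/2,2k]$ with probability $1-o(1)$.

Let $\mathcal B$ be the set of nodes with $\tilde\ell_i<e^{-7}\ell_i$. By (11), each node belongs to it with probability at most $k^{-3}$. On the preceding event, $p(\mathcal B)\le\ell(\mathcal B)/k+|\mathcal B|/(2n)$, and the right side has expectation at most $2k^{-3}$. The pool thus avoids $\mathcal B$ with probability $1-o(1)$. Outside $\mathcal B$ we have $p_i\ge\tilde\ell_i/(4k)\ge\ell_i/\kappa$. Hence all $\|v_i\|\le1$ with probability at least $0.99$. Fix a pool with this property and (15).

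*The test.* Let $L_1=L-L_0\ge L/2$. We have $\hat v_i=Gv_i/\sqrt{L_1}$, where $G\in\mathbb R^{L_1\times k}$ is standard Gaussian and independent of the pool. The matrix deviation inequality [20, Theorem 9.1.1] states that, for a bounded set $\mathcal T\subset\mathbb R^k$ and a standard Gaussian vector $g$,
$$\mathbb E\sup_{y\in\mathcal T}\big|\|Gy\|-\sqrt{L_1}\|y\|\big|\le C\,\mathbb E\sup_{y\in\mathcal T}|\langle g,y\rangle|.$$
Take for $\mathcal T$ the convex hull of the $\pm v_i$. The right side is at most $C\sqrt{\log(2N)}$. With probability at least $0.99$, we get
$$\Big|\Big\|\sum_it_i\hat v_i\Big\|-\Big\|\sum_it_iv_i\Big\|\Big|\le C\sqrt{\frac{\log k}L}\,\|t\|_1\qquad\text{for all }t\in\mathbb R^N.$$
The coefficient vectors in the definition of $D$ have $\ell_1$ norm at most $10001\sqrt s$. For $c_3$ small enough, it follows that $|D(\nu;\hat v)-D(\nu;v)|\le\alpha$ for all $\nu$ simultaneously. By Lemma B.3, Step 3 of the algorithm finds a solution. Whichever solution it takes satisfies $D(\nu;v)\le9\alpha$.

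*The final draw.* Let $\rho|B|\le s$, let $y$ be a unit vector, and put $f_i=\langle v_i,y\rangle$. Taking $u$ proportional to $f\mathbf 1_B$ in the definition of $D$ gives
$$\mu(f^2\mathbf 1_B)^{1/2}\le2\,\nu(f^2)^{1/2}+9\alpha.$$
With (15), this yields
$$8\,\nu(f^2)+\mu(f^2\mathbf 1_{B^c})\ge\tfrac13-162\alpha^2\ge\tfrac14.$$
So (2) holds with $Y=8\sum_i\nu_iv_iv_i^\top$. Since $rs\ge C_2c_3\log k$, Theorem 3.2 shows that, for $C_2$ large enough and with probability at least $0.99$,
$$\sum_i\big(\lceil8r\nu_i\rceil+\xi_i\big)v_iv_i^\top\succeq\frac r{400}I.$$
Equivalently, the sum of $x_\omega^2/p_\omega$ over the output list is at least $r\kappa\|x\|^2/400$ for every $k$-bandlimited $x$.

With probability at least $0.99$, we also have $\sum_i\xi_i\le100r\kappa$. The list then has length at most $C'r\kappa$ for an absolute constant $C'$, and we may assume that $m\ge C'r\kappa$. Repeat the list $\lfloor m/(C'r\kappa)\rfloor$ times, and complete it to $m$ entries with arbitrary nodes. (If the list is longer than $C'r\kappa$, output any $m$ nodes.) This gives (4) with $c=1/(800C')$. The failure probabilities add up to at most $0.05$. ∎

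## References

[1] G. Puy, N. Tremblay, R. Gribonval and P. Vandergheynst, "Random sampling of bandlimited signals on graphs," *Appl. Comput. Harmon. Anal.*, vol. 44, 2018. arXiv:1511.05118.

[2] D. A. Spielman and N. Srivastava, "Graph sparsification by effective resistances," *SIAM J. Comput.*, vol. 40, 2011.

[3] P. Drineas, M. Magdon-Ismail, M. W. Mahoney and D. P. Woodruff, "Fast approximation of matrix coherence and statistical leverage," *J. Mach. Learn. Res.*, vol. 13, 2012.

[4] M. Li, G. L. Miller and R. Peng, "Iterative row sampling," *FOCS*, 2013. arXiv:1211.2713.

[5] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[6] Y. T. Lee and H. Sun, "An SDP-based algorithm for linear-sized spectral sparsification," *STOC*, 2017.

[7] V. Reis and T. Rothvoss, "Linear size sparsifier and the geometry of the operator norm ball," *SODA*, 2020.

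[8] T. Vaughn, "Linear-size spectral sparsification by sign descent," arXiv:2611.27907, 2026.

[9] N. Tremblay, P.-O. Amblard and S. Barthelmé, "Graph sampling with determinantal processes," arXiv:1703.01594, 2017.

[10] A. Sakiyama, Y. Tanaka, T. Tanaka and A. Ortega, "Eigendecomposition-free sampling set selection for graph signals," arXiv:1809.01827, 2018.

[11] A. Jayawant and A. Ortega, "Practical graph signal sampling with log-linear size scaling," arXiv:2102.10506, 2021.

[12] W. Swartworth and D. P. Woodruff, "Optimal eigenvalue approximation via sketching," arXiv:2304.09281, 2023.

[13] M. Dereziński, E. N. Epperly and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[14] A. A. Amini and M. J. Wainwright, "High-dimensional analysis of semidefinite relaxations for sparse principal components," *Ann. Statist.*, vol. 37, 2009.

[15] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang, "Matrix concentration and equivalent operators on Fock spaces," arXiv:2610.01982, 2026.

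[16] J.-M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Comm. Math. Phys.*, vol. 34, 1973.

[17] P. Diaconis, M. L. Eaton and S. L. Lauritzen, "Finite de Finetti theorems in linear models and multivariate analysis," *Scand. J. Statist.*, vol. 19, 1992.

[18] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[19] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, vol. 4, 2003.

[20] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
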